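# Anderson localization of the critical modes in infinite-context linear in-context learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Landau theory of linear in-context learning gives the same critical exponents to two interpolation thresholds: $\tau=1$ and, at infinite context length, $\tau=\kappa<1$. Here $\tau$ is the sample complexity and $\kappa$ the task diversity. We prove that their critical modes are nevertheless different. We assume Gaussian data in dimension $d$, a $d\times d$ learning matrix, and pretraining tasks that are used equally often. On the line $\tau=\kappa$, each of the softest modes of the relaxation matrix is asymptotically of rank one and is localized on a single task, and the levels obey Poisson statistics. A mobility edge lies at mode number of order $d$. For $d\ll J\le d^{3/2-\epsilon}$, a typical mode among the lowest $J$ occupies of order $(J/d)^2$ tasks, a diverging number but a vanishing fraction of the pool. Localization persists at the nonanalytic critical point $\kappa=\tau=1$. There the gap is of order $d^{-5}$, rather than the extrapolated Landau value $d^{-6}$, and the order parameter fails to self-average for fields $d^{-5}\ll h\ll d^{-3}$. At $\tau=1$, with either $\kappa>1$ or context length proportional to $d$, each of the lowest $d$ modes spreads over at least $d^{1/2-\epsilon}$ tasks.

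## I. Introduction

A network that learns in context reads input–output pairs generated by an unknown task and predicts the output of a fresh query. It acquires this ability by pretraining on many such prompts. When the prompts barely suffice to fix its parameters, some directions in parameter space are held very weakly, and noise is amplified along them. These soft modes produce the double-descent peak of the prediction error.

In-context learning (ICL) was observed in language models by Brown *et al.* [1] and studied on regression tasks by Garg *et al.* [2]. Zhang *et al.* [3] analyzed a reduced linear attention model. Lu *et al.* [4] derived the learning curves of linear attention for $n=\tau d^2$ prompts drawn from $k=\kappa d$ tasks. Later work has treated task alignment [5] and training dynamics [6].

Kim, Choi, Jeon and Han [7] recast the solution of [4] as a Landau theory of a disordered system. At finite context length the transition is at $\tau=1$. At infinite context length it moves to $\tau=\min(\kappa,1)$. Both branches of this boundary have the exponents $(\beta_{\rm cr},\delta_{\rm cr},\gamma_{\rm cr})=(1,2,1)$, and they meet at a nonanalytic critical point (NCP) with exponents $(2,3/2,1)$. Like other accounts of double descent [8,9], this theory does not determine the shape of individual soft modes. In a disordered system, however, modes with the same density of states may be localized or extended [10]. We therefore ask: *does a critical mode belong to the whole task pool, or to a single pretraining task?*

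For Gaussian data and equally used tasks, the answer changes at the NCP. The lowest modes are localized on single tasks along $\tau=\kappa\le1$, and they are delocalized on the rest of the boundary. On the localized line with $\kappa<1$ we also determine, up to constants, how many tasks a typical higher mode occupies, up to mode number $d^{3/2-\epsilon}$. This locates a mobility edge and exhibits a nonergodic extended regime above it. Localization further yields exact limit laws for the gap, the order parameter and the peak error.

The closest earlier results are in random matrix theory. Nonergodic extended states were found in the Rosenzweig–Porter model by Kravtsov *et al.* [11] and established rigorously in [12,13]. Localization in models of coupled random blocks is proved in [14,15]. In those models a coupling strength is tuned by hand. Here the couplings are fixed by the training data and are strongly dependent, so those theorems do not apply. Our Poisson limit uses a mechanism familiar from heavy-tailed matrices [16]. Our treatment of the mobility edge builds on rank-one spectral averaging [17], and was suggested by the symmetry between typical and large eigenvector amplitudes [18].

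Section II defines the weight of a task in a mode. Section III treats the localized modes and the NCP, Sec. IV the mobility edge, and Sec. V the threshold $\tau=1$. Section VI discusses the results and their limits. The proofs are in the appendices.

## II. Formulation of the mode problem

The task pool consists of independent vectors $w_1,\dots,w_k\sim\mathcal N(0,I_d)$. Each task generates exactly $m$ contexts, so $n=km$. This is the balanced design that the simulations of [7] approximate. A context $\mu$ of task $p$ has inputs $x^\mu_1,\dots,x^\mu_\ell$ and a query $x^\mu$, all independent $\mathcal N(0,I_d/d)$. Labels are $y=w_p\cdot x+\sigma\epsilon$, with independent standard normal noise and fixed $\sigma$.

As in [3], we keep the $d\times d$ block $P$ of the learning matrix and omit the single column that multiplies the squared labels. The prediction is $\sqrt d\,\mathrm{vec}(P)\cdot a^\mu$, where

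$$a^\mu=x^\mu\otimes v^\mu,\qquad v^\mu=\frac{\sqrt d}{\ell}\sum_{i=1}^{\ell}y_i^\mu x_i^\mu. \tag{2.1}$$

The inverse context length is $\gamma=(1+\sigma^2)d/\ell$. By $\gamma=0$ we mean that $\ell\to\infty$ is taken first, so that $v^\mu=v_p\equiv w_p/\sqrt d$.

Let $A$ be the matrix with columns $a^\mu$. The relaxation matrix $R$ of [7] at ridge $\lambda$ satisfies $\tau R=AA^\top+h$, where $h=\tau\lambda$ is the Landau field. Let $E_1\le\dots\le E_n$ and $b_j$ be the eigenvalues and unit eigenvectors of $K=A^\top A$. The non-flat modes of $R$ are $\Phi_j=Ab_j/\sqrt{E_j}$. We define the *weight of task $p$ in mode $j$* by

$$\omega_{jp}=\sum_{\mu\in p}b_j(\mu)^2=\frac1{E_j}\sum_{\mu\in p}(\Phi_j\cdot a^\mu)^2,\qquad \sum_p\omega_{jp}=1. \tag{2.2}$$

It is the fraction of the mode's stiffness that the task supplies.

The Landau order parameter $\xi_*$ obeys [7]

$$(\tau-1)\xi_*+\xi_*^2I_\kappa(\gamma+\xi_*)=h,\qquad d^{-2}\lambda\,\mathrm{Tr}\,R^{-1}\simeq\xi_*I_\kappa(\gamma+\xi_*),$$

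where $I_\kappa$ is the Marchenko–Pastur resolvent. Eliminating $I_\kappa$ identifies its value in a single sample:

$$\xi_d=\frac{d^2h}{N(h)},\qquad N(h)=\sum_j\frac h{h+E_j}. \tag{2.3}$$

This is the usual empirical renormalized ridge [19]. At $\gamma=0$ and small $h$, the Landau theory gives

$$\xi_*\simeq\sqrt{(1-\kappa)h}/\kappa\quad(\tau=\kappa<1),\qquad \xi_*\simeq h^{2/3}\quad(\text{NCP}). \tag{2.4}$$

All limits below are for $d\to\infty$. For random quantities, $\to$ denotes convergence in probability and $\Rightarrow$ convergence in law. Positive constants $c,C$ do not depend on $d$.

## III. Localized modes

### A. General task pool

Let $\gamma=0$, $m=d$ and $k\le d$, so that $\tau=\kappa$. The queries of task $p$ form the columns of a square matrix $X_p$. Write its singular values as $s_\alpha/d$ and its left singular vectors as $u_\alpha$, with $\alpha=(p,a)$. We call the $s_\alpha$ the *levels* of the task.

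Let $S=(v_p\cdot v_q)$ and $T=S^{-1}$. Since $K$ has blocks $S_{pq}X_p^\top X_q$, its inverse $Y$ has blocks $T_{pq}X_p^{-1}X_q^{-\top}$. In the basis $e_\alpha$ of right singular vectors,

$$Y_{\alpha\beta}=d^2\,T_{pq}\,\frac{u_\alpha\cdot u_\beta}{s_\alpha s_\beta},\qquad \alpha\in p,\ \beta\in q. \tag{3.1}$$

The levels thus act as random site energies, and the task overlaps supply the hopping. Define

$$\theta_p=\sqrt{T_{pp}},\qquad \Theta=\sum_p\theta_p,\qquad \eta=\Theta^{-2}\sum_p\theta_p^2. \tag{3.2}$$

Write the basis dual to $\{v_p\}$ in their span as $\{\theta_p\tilde v_p\}$. The unit vector $\tilde v_p$ is orthogonal to every task except $p$.

Let $P$ be the ridgeless, minimum-norm learning matrix. Its ICL error for the given training set is $\mathcal E=\sigma^2+\|P-I\|_F^2/d$. We also put $\mathcal E_p=\theta_p^2|Pv_p-v_p|^2/d$. Finally, $\Gamma_1<\Gamma_2<\dots$ denotes a unit-rate Poisson process on $(0,\infty)$, and $g$ a standard normal variable.

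**Theorem 1.** *Let $\gamma=0$ and $m=d$. Fix any sequence of linearly independent task pools with $\eta\to0$.*

1. *$d\,\Theta\sqrt{E_j}\Rightarrow\Gamma_j$, jointly for finitely many $j$.*
2. *For fixed $j$ there are a task $p_j$ and a unit vector $u$ such that $\omega_{jp_j}\to1$ and $|\Phi_j-u\otimes\tilde v_{p_j}|\to0$.*
3. *If $J=d\,\Theta\sqrt h$ satisfies $J\to\infty$ and $J\eta\to0$, then $N(h)/J\to\pi/2$.*
4. *If $\sigma>0$ and $\Theta\to\infty$, then $\mathcal E/(\sigma\Theta)^2\Rightarrow g^{-2}$. The ranked shares $\mathcal E_p/\mathcal E$ converge in law to $\Gamma_j^{-2}/\sum_i\Gamma_i^{-2}$.*

The proof is in App. B. The last limit is the Poisson–Dirichlet law of index $1/2$ [20]. A bounded number of tasks therefore accounts for most of the double-descent peak.

### B. Critical line and nonanalytic critical point

It remains to evaluate $\Theta$ for a Gaussian pool. Any fixed number of the lowest levels of a square Gaussian matrix converge jointly in law [21]. Denote the limit by $0<\hat s_1<\hat s_2<\dots$, and set

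$$Z=\mathbb E_g\Big[\Big(\sum_{r\ge1}g_r^2/\hat s_r^2\Big)^{1/2}\Big]. \tag{3.3}$$

Only the independent standard normal variables $g_r$ are averaged here.

**Theorem 2.** *Let $\gamma=0$ and $m=d$, and let the pool be Gaussian. Suppose that $k/d\to\kappa\in(0,1)$ or that $k=d$. Then $d\eta$ is tight, the conclusions of Theorem 1 hold, and the following limits apply (the last row requires $\sigma>0$).*

| | Line, $k/d\to\kappa\in(0,1)$ | NCP, $k=d$ |
|---|---|---|
| Lowest eigenvalues | $d^4E_j\Rightarrow(1-\kappa)\Gamma_j^2/\kappa^2$ | $d^5E_j\Rightarrow\Gamma_j^2/Z^2$ |
| Order parameter | $\xi_d/\xi_*\to2/\pi$ for $d^{-4}\ll h\ll d^{-2}$ | $\xi_d\sqrt{d/h}\Rightarrow2/(\pi Z)$ for $d^{-5}\ll h\ll d^{-3}$ |
| Peak error | $\mathcal E/(\sigma^2d^2)\Rightarrow\kappa^2/[(1-\kappa)g^2]$ | $\mathcal E/(\sigma^2d^3)\Rightarrow Z^2/g^2$ |

*The variable $Z$ is independent of $\Gamma$ and of $g$. It satisfies $0<Z<\infty$ almost surely and $\mathbb EZ=\infty$, so it is not constant.*

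At the NCP, Eqs. (2.3) and (2.4) would give $N(h)\simeq d^2h^{1/3}$ and hence a gap of order $d^{-6}$. The true gap is larger by a factor of order $d$. Throughout $d^{-5}\ll h\ll d^{-3}$, the order parameter follows $h^{1/2}$ instead of $h^{2/3}$, with an amplitude that varies from pool to pool.

This does not contradict [7], where $d\to\infty$ is taken first. It is a Ginzburg-type restriction on the fields for which that theory describes a finite system.

## IV. Mobility edge

A rough estimate indicates where localization should end. For $\kappa<1$, the hopping in Eq. (3.1) has relative size $1/d$, with one factor $d^{-1/2}$ from $T_{pq}$ and one from $u_\alpha\cdot u_\beta$. Near the $J$th mode the relative level spacing is $1/J$. The golden rule then suggests that $(J/d)^2$ levels mix. The next theorem confirms this estimate, with no logarithmic correction.

**Theorem 3.** *Let $\gamma=0$, $m=d$ and $k/d\to\kappa\in(0,1)$, with a Gaussian pool. Let $J\to\infty$ be an integer with $J\le d^{3/2-\epsilon}$ for some fixed $\epsilon>0$. Draw the data, then $j$ uniformly from $\{1,\dots,J\}$, and then a task $p$ with probability $\omega_{jp}$. Then*

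$$\lim_{D\to\infty}\liminf_{d\to\infty}\ \mathbb P\left(\frac1D\,\frac{J^2}{d^2}\le\frac1{\omega_{jp}}-1\le D\,\frac{J^2}{d^2}\right)=1. \tag{4.1}$$

For $J\ll d$, all but a vanishing fraction of the lowest $J$ modes sit on one task. For $d\ll J\le d^{3/2-\epsilon}$, most of the weight of a typical mode comes in pieces of order $(d/J)^2$. The mode then occupies of order $(J/d)^2$ tasks, which diverges but is much smaller than $k$.

In particular, modes of number $J=d^{1+a}$ have fractal dimension $2a$ in task space, for $0<a<1/2$. The mobility edge $J\sim d$ corresponds to $E\sim d^{-2}$, the upper end of the field window in Theorem 2.

The proof, in App. C, does not use a local law. It shows that an eigenvalue selected by its weight on one level is distributed, asymptotically in total variation, like the bare energy of that level. The eigenvector can then be computed at an energy that is smoothly distributed given the other tasks.

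## V. Extended modes

At the threshold $\tau=1$, away from the NCP, no single task can support a soft mode.

**Theorem 4.** *Let the pool be Gaussian, $k/d\to\kappa\in(0,\infty)$ and $m=\lfloor d^2/k\rfloor$, so that $\tau=1-O(1/d)$. Assume either that $\gamma=0$ and $\kappa>1$, or that $\gamma$ tends to a finite positive limit. For every $\epsilon>0$, with probability tending to one,*

$$\max_{j\le d}\ \max_p\ \omega_{jp}\le d^{-1/2+\epsilon}. \tag{5.1}$$

The proof is in App. D. Combined with Theorem 2, it gives the following result along the infinite-context phase boundary:

$$\max_p\omega_{1p}\to\begin{cases}1,& \kappa<1\ \text{ or }\ k=d,\\ 0,&\kappa>1.\end{cases} \tag{5.2}$$

## VI. Summary and discussion

For Gaussian data and equally used tasks, the two branches of the infinite-context phase boundary share their Landau exponents but not their critical modes. The NCP is the point where the softest mode changes from localized to delocalized. On the localized branch, the spectrum contains a mobility edge and a nonergodic extended regime. At the NCP itself, the hard edge of the task covariance leaves a random factor in the gap, the order parameter and the peak error.

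Several questions remain open. Theorem 4 does not show that the weights are of order $1/k$, and we have not determined the level statistics of the extended modes. Theorem 3 does not cover the NCP or modes beyond $d^{3/2-\epsilon}$. Localization is proved only when $\ell\to\infty$ first and $m=d$ exactly. The context length at which it sets in is not determined here.

## Appendix A: Levels of a single task

The unordered levels of one task have joint density proportional to

$$\prod_{a<b}|s_a^2-s_b^2|\prod_ae^{-s_a^2/2d}.$$

The left singular vectors are Haar distributed and independent of the levels. For the ordered levels $s_{(1)}\le s_{(2)}\le\dots$ we use three published facts:

- $\mathbb P(s_{(1)}\le t)\le t$, and this probability tends to $1-e^{-t-t^2/2}$ [22].
- $\mathbb P(s_{(r)}\le t)\le(Ct/r)^{r^2}$ for all $r\le d$ and $t>0$ [23].
- $\mathbb P(s_{(r)}\le Cr)\ge1/2$ for all $r\le d$ [24].

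Summing and integrating the second bound gives

$$\mathbb E\,\#\{a:s_a\le t\}\le Ct,\qquad \mathbb E\,s_{(r)}^{-2}\le C/r^2\quad(r\ge2). \tag{A1}$$

The density of $s_{(1)}$ at $t$ depends on $t$ only through $e^{-t^2/2d}\prod_b(s_b^2-t^2)_+$, so it is nonincreasing. Its distribution function is therefore concave. The first and third facts then give

$$\mathbb P(s_{(1)}\le t)/t\to1\quad\text{as }t\to0\text{ and }d\to\infty\text{ jointly}, \tag{A2}$$

$$\mathbb P\big(\#\{a:s_a\le t\}\ge\lceil ct\rceil\big)\ge c\min(1,t),\qquad 0<t\le d. \tag{A3}$$

Given the other levels, the density of $s_a$ is proportional to $|F_a|$, where

$$F_a(x)=e^{-x^2/2d}\prod_{b\ne a}(x^2-s_b^2).$$

For $L\ge1$, call $s_a$ *$L$-regular* if $|F_a'|\le L|F_a|$ and $|F_a''|\le L^2|F_a|$ at $s_a$.

**Lemma.**

*(a) The mean number of levels in $[0,t]$ that are not $L$-regular is at most $Ct/L$.*

*(b) An $L$-regular level is at distance at least $1/(2L)$ from all other levels. For $|x|\le1/(4L)$ it satisfies $\big|\log|F_a(s_a+x)/F_a(s_a)|\big|\le2L|x|$.*

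*(c) The $L$-regular levels have mean density at most $7L$.*

*Proof.* (a) By [25], polynomials of degree at most $2d$ times $e^{-x^2/2}$ are reproduced by an integral kernel whose $r$th derivative in $x$ is bounded by $C_rd^{(r+1)/2}(1+\sqrt d\,|x-y|)^{-3}$. Rescaling, and using that $F_a$ is even, we obtain

$$|F_a^{(r)}(x)|\le C\int_0^\infty\frac{|F_a(y)|\,dy}{(1+|x-y|)^3},\qquad x\ge0,\quad r=1,2.$$

Integrate over $x\in[0,t]$, divide by $\int_0^\infty|F_a|$, and average over the other levels. With Eq. (A1) this gives

$$\mathbb E\sum_{s_a\le t}\Big|\frac{F_a^{(r)}}{F_a}(s_a)\Big|\le C\,\mathbb E\sum_a\int_0^t\frac{dx}{(1+|x-s_a|)^3}\le Ct.$$

Markov's inequality proves (a).

(b) At a regular level,

$$\frac1d+\sum_{b\ne a,\,\pm}(s_a\pm s_b)^{-2}=-(\log|F_a|)''\le2L^2.$$

This gives the separation. It also gives $|(\log|F_a|)''|\le8L^2$ within distance $1/(4L)$ of $s_a$. Taylor's formula completes the proof.

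(c) By (b), the conditional density at a regular point $s$ is at most $4Le^{1/2}$ times its integral over $[s,s+1/(4L)]$, and this interval contains no other level. The mean density at $s$ is therefore at most $4Le^{1/2}$ times the probability that the interval contains exactly one level. ∎

## Appendix B: Derivation of the Poisson limit and its consequences

**Theorem 1, parts 1 and 2.** Put $x_\alpha=s_\alpha\Theta/\theta_p$. Equation (3.1) becomes

$$\frac{Y_{\alpha\beta}}{(d\Theta)^2}=\frac{\Delta_{\alpha\beta}}{x_\alpha x_\beta},\qquad \Delta_{\alpha\beta}=\frac{T_{pq}}{\theta_p\theta_q}\,u_\alpha\cdot u_\beta. \tag{B1}$$

The matrix $\Delta$ is independent of the levels. It has unit diagonal, and $\mathbb E\Delta_{\alpha\beta}^2\le1/d$ for $\alpha\ne\beta$.

By Eq. (A1), the levels that are not the lowest of their task contribute at most $C\eta$ to $\mathbb E\sum x_\alpha^{-2}$. The lowest points $x_p$ of the different tasks are independent. Since $\theta_p/\Theta\le\sqrt\eta$, Eq. (A2) gives $\mathbb P(x_p\le x)=(1+o(1))\,x\theta_p/\Theta$ uniformly in $p$. Hence $\{x_\alpha\}$ converges to $\{\Gamma_j\}$.

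Also $\mathbb E\,\#\{x_\alpha\le x\}\le Cx$, so $\sum x_\alpha^{-2}$ is tight. Given the levels, the off-diagonal part of (B1) has mean squared Frobenius norm at most $d^{-1}(\sum x_\alpha^{-2})^2\to0$. Weyl's inequality proves part 1.

The $\Gamma_j$ are distinct, so $|b_j-e_\alpha|\to0$ for a suitable sign of $b_j$, where $x_\alpha$ is the $j$th smallest point. Moreover,

$$\Phi_j=\sqrt{E_j}\,AYb_j,\qquad \|AY\|=E_1^{-1/2},\qquad AYe_\alpha=\frac{d\Theta}{x_\alpha}\,u_\alpha\otimes\tilde v_p.$$

Since $E_j/E_1$ is tight, part 2 follows.

**Part 3.** We have $N(h)=\mathrm{Tr}\,\psi(hY)$ with $\psi(y)=y/(1+y)$. Concavity of $\psi$ gives

$$N(h)\le\sum_\alpha\psi(hY_{\alpha\alpha})=\sum_\alpha\frac{J^2}{J^2+x_\alpha^2}. \tag{B2}$$

The levels that are not lowest contribute at most $CJ^2\eta=o(J)$ in the mean. Tasks with $J\theta_p/\Theta>\delta$ carry at most a fraction $J\eta/\delta$ of $\Theta$. So, by Eq. (A2), the count $\#\{p:x_p\le Jx\}$ has mean $(1+o(1))Jx$. Its mean and variance are both at most $Jx$. The right side of (B2), divided by $J$, therefore tends to $\int_0^\infty(1+x^2)^{-1}dx=\pi/2$.

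For the lower bound, restrict $hY$ to the $O(J)$ points with $\delta J\le x_p\le J/\delta$. By interlacing, this cannot increase $\mathrm{Tr}\,\psi$. The off-diagonal part of the restriction has squared Frobenius norm $O(J^2/d)$ in probability. This is $o(J)$, because $1/d\le1/k\le\eta$. By the Hoffman–Wielandt and Cauchy–Schwarz inequalities, deleting it changes $\mathrm{Tr}\,\psi$ by $o(J)$. Letting $\delta\to0$ proves part 3.

**Part 4.** Let $\epsilon_p$ be the noise on the query labels of task $p$, and let $z_p=X_p^{-\top}\epsilon_p$. Interpolation means $Pv_p=v_p+\sigma z_p/\sqrt d$, and $P$ vanishes on the orthogonal complement of the pool. Therefore

$$\mathcal E=\sigma^2+1-\frac kd+\frac{\sigma^2}{d^2}\sum_{p,q}T_{pq}\,z_p\cdot z_q.$$

The diagonal terms are the $\mathcal E_p$. Given their lengths, the $z_p$ have independent uniform directions. The off-diagonal sum thus has conditional second moment at most $(2/d)(\sum\mathcal E_p)^2$, and is negligible.

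By rotation invariance, $|z_p|^2=d^2\rho_p^2/g_p^2$, where $\rho_p=|\epsilon_p|/\sqrt d$ and the $g_p$ are independent standard normals, independent of the $\rho_p$. Hence $\mathcal E_p=(\sigma\theta_p\rho_p/g_p)^2$. The law of $g^{-2}$ is stable of index $1/2$, so $\sum\mathcal E_p$ has the law of $\sigma^2(\sum\theta_p\rho_p)^2/g^2$. Also $\sum\theta_p\rho_p/\Theta\to1$. This proves the first claim.

The independent variables $\mathcal E_p/(\sigma\Theta)^2$ are uniformly small in probability. The mean number of them above $x$ is at most $\sqrt{2/(\pi x)}$ and tends to this value. They therefore converge to $\{(2/\pi)\Gamma_j^{-2}\}$, and those below $x$ have mean sum at most $C\sqrt x$. This gives the law of the shares. ∎

**Theorem 2.** Each $T_{pp}$ has the law of $d/\chi^2_{d-k+1}$. For $\kappa<1$ this gives $\Theta/k\to(1-\kappa)^{-1/2}$ and $k\eta\to1$.

For $k=d$, the matrix with columns $v_p$ is itself a square Gaussian matrix. Let $s_{(r)}$ be its levels and $O$ its independent Haar matrix of right singular vectors. Then

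$$\frac{\Theta}{d^{3/2}}=\frac1d\sum_p\Big(\sum_r\frac{d\,O_{pr}^2}{s_{(r)}^2}\Big)^{1/2}.$$

By the triangle and Jensen inequalities, dropping the terms $r>r_0$ changes this by at most $(\sum_{r>r_0}s_{(r)}^{-2})^{1/2}$. By Eq. (A1), that error has mean $O(r_0^{-1/2})$.

The first $r_0$ columns of $\sqrt d\,O$ can be written as $G(G^\top G/d)^{-1/2}$, with $G$ a standard Gaussian $d\times r_0$ matrix. The law of large numbers and [21], followed by $r_0\to\infty$, give $\Theta/d^{3/2}\Rightarrow Z$.

The stated properties of $Z$ follow from $\sqrt{2/\pi}/\hat s_1\le Z\le(\sum\hat s_r^{-2})^{1/2}$, the law of $\hat s_1$, and Eq. (A1). Since $\sum\theta_p^2=d^2\sum s_{(r)}^{-2}$, the variable $d\eta$ is tight.

In both cases we now apply Theorem 1 conditionally on the pool, along subsequences on which its hypotheses hold almost surely. Its limits do not depend on the pool, which gives the independence. Part 3 gives $\xi_d=(1+o(1))\,2d\sqrt h/(\pi\Theta)$, and the table follows. ∎

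## Appendix C: Derivation of the mobility edge

We may assume $\epsilon<1/2$. Put

$$t=J/d,\qquad h=J^2/d^4,\qquad \varphi(E)=\frac h{h+E},\qquad \varepsilon_\beta=\frac1{Y_{\beta\beta}}=\frac{s_\beta^2}{d^2\theta_q^2}\quad(\beta\in q).$$

All expectations in this appendix are restricted to the event $cI\preceq S\preceq CI$, whose probability tends to one. The spectrum of $K$ is almost surely simple, since its discriminant is a nonzero polynomial in the data.

### 1. Two measures

Label the levels of each task in random order. Fix $\alpha=(1,1)$, and let $\Xi$ denote all the data except $s_\alpha$. Define two finite measures on pairs $(\Xi,E)$ by

$$\mathsf P(H)=\frac nJ\,\mathbb E\big[\varphi(\varepsilon_\alpha)H(\Xi,\varepsilon_\alpha)\big],\qquad \mathsf Q(H)=\frac nJ\,\mathbb E\sum_jb_j(\alpha)^2\varphi(E_j)H(\Xi,E_j).$$

Exchangeability, the concavity bound in (B2), and Eq. (A1) give

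$$\mathsf Q(1)\le\mathsf P(1)\le C. \tag{C1}$$

Put $s=d\theta_1\sqrt E$, which under $\mathsf P$ is the level $s_\alpha$. By Eq. (A1) and part (a) of the Lemma, outside $\mathsf P$-mass $C/\Lambda$ this level lies in $[t/\Lambda,\Lambda t]$ and is $\Lambda^2$-regular. We work on that set, allow constants to depend on $\Lambda$, and let $\Lambda\to\infty$ last.

A quantity is $\lesssim x_d$ if the $\mathsf P$-mass on which it exceeds $Dx_d$ vanishes as $d\to\infty$ and then $D\to\infty$. The symbol $o(\cdot)$ refers to convergence in $\mathsf P$-measure.

### 2. Coupling to the other tasks

Let $T'$ and $Y'$ be the principal submatrices of $T$ and $Y$ without task 1. Let $(1/E_i',b_i')$ be the eigenpairs of $Y'$. Let $\Psi_i$ have columns $\sqrt{E_i'}\,X_q^{-\top}b'_{i,q}$ for $q\ne1$, so that $\mathrm{Tr}\,\Psi_iT'\Psi_i^\top=1$. For a level $\beta$ of task 1,

$$e_\beta^\top Yb_i'=\frac{u_\beta\cdot y_i}{\sqrt{\varepsilon_\beta E_i'}},\qquad y_i=\frac{\Psi_i\,(T_{q1})_{q\ne1}}{\theta_1}=-\frac{\Psi_iT'\zeta}{\theta_1|v_1|}, \tag{C2}$$

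where $\zeta_q=v_q\cdot v_1/|v_1|$. The last equality follows from $TS=I$.

The matrix $T'^{-1}$ is the Gram matrix of the other tasks projected orthogonally to $v_1$. Hence, before the restriction on $S$, the vector $\zeta\sim\mathcal N(0,I/d)$ is independent of $T'$, the $E_i'$ and the $\Psi_i$. In upper bounds we may use $c\le\theta_1|v_1|\le C$ and then relax the restriction to $cI\preceq T'\preceq CI$, which preserves this independence. The matrices $M_i=\Psi_iT'$ then satisfy $c\le\|M_i\|_F\le C$.

Put $\nu_i=d^2\sqrt{E_i'}$ and $\chi_i=u_\alpha\cdot y_i$. We claim that, for $x>0$ and $0<\delta<1$,

$$\mathbb E\sum_{\nu_i\le x}(1+d|y_i|^2)\le Cx,\qquad \mathbb E\,\#\{i:\nu_i\le x,\ |\chi_i|\le\delta/d\}\le C\sqrt\delta\,x. \tag{C3}$$

Since $Y'\preceq C\bigoplus_{q\ne1}(X_q^\top X_q)^{-1}$, Eq. (A1) bounds the mean number of $\nu_i\le x$ by $Cx$. Averaging over $\zeta$ gives the first claim.

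For the second, $|M_i^\top u_\alpha|^2/\|M_i\|_F^2$ is a convex combination of squared coordinates of a uniform unit vector. If it is below $\delta/d$, at least half of the weight lies on squared coordinates below $2\delta/d$. By Markov's inequality, this has probability at most $C\sqrt\delta$. Otherwise $u_\alpha^\top M_i\zeta$ is conditionally Gaussian with standard deviation at least $c\sqrt\delta/d$, which proves the claim.

### 3. Energy denominators

For the levels $\beta\ne\alpha$ of task 1 and for all $i$, define

$$f_\beta=\frac E{\varepsilon_\beta-E},\qquad g_i=\frac E{E_i'-E},\qquad U_{\beta i}=u_\beta\cdot y_i.$$

Since $|f_\beta|\le s/|s-s_\beta|$, regularity gives $\|f\|_\infty\le Ct$.

To bound $\|f\|_1$, note that a $\mathsf P$-integral is at most $C/t$ times the mean of the corresponding sum over the regular levels in $[t/\Lambda,\Lambda t]$. These levels are separated from each other and from $s_\beta$. Each $s_\beta\le2\Lambda t$ therefore contributes at most $Ct\log d$ to that sum, and each larger $s_\beta$ at most $C(1+t)t^2/s_\beta^2$. Equation (A1) gives

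$$\|f\|_1\lesssim(1+t)\log d.$$

Now condition on the pool, the other tasks and the singular vectors of $X_1$. By part (c) of the Lemma, $\nu=d^2\sqrt E$ has $\mathsf P$-density at most $C/J$, supported in $[cJ,CJ]$. By Eq. (C3), excluding the values of $\nu$ within $\delta$ of some $\nu_i$ costs mass $C\delta$.

On the remaining set, use $|g_i|\le\nu/|\nu-\nu_i|$ for $\nu_i\le2CJ$, and $|g_i|\le C'J^2/\nu_i^2$ for larger $\nu_i$. Integrating over $\nu$ and applying Eq. (C3) gives

$$\|g\|_\infty\lesssim J,\qquad \sum_i|g_i||y_i|^2\lesssim\frac{J\log J}d,\qquad \sum_ig_i^2|y_i|^2\lesssim\frac{J^2}d.$$

Under $\mathsf P$, the vectors $u_\beta$ of task 1 are Haar distributed and independent of $f$, $g$ and $y$. Averaging over them gives

$$\sum_i|g_i|\chi_i^2\lesssim\frac{J\log J}{d^2},\qquad W\equiv\sum_ig_i(1+g_i)\chi_i^2\lesssim t^2, \tag{C4}$$

$$\delta_0\equiv\sum_{\beta,i}|f_\beta||g_i|U_{\beta i}^2\lesssim\frac{(1+t)J\log^2d}{d^2}\le d^{-\epsilon}. \tag{C5}$$

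Every term of $W$ is nonnegative, because $g_i(1+g_i)=E_i'g_i^2/E$.

### 4. The eigenvector at a given energy

Fix $(\Xi,E)$ and solve $Yb=b/E$, treating $\varepsilon_\alpha$ as unknown. On task 1 write $b(\beta)=\sqrt{\varepsilon_\beta}\,\phi_\beta$, normalized by $\phi_\alpha=1$. Put $z=\chi+U^\top\phi$, where $\phi=(\phi_\beta)_{\beta\ne\alpha}$, and regard $f$ and $g$ as diagonal matrices. By Eq. (C2), the equations are

$$b\cdot b_i'=\sqrt{E_i'}\,g_iz_i,\qquad \phi=fUgz,\qquad \varepsilon_\alpha=\varepsilon(E)\equiv E\,(1+\chi^\top gz). \tag{C6}$$

Thus $z=\chi+U^\top fUgz$. In the norm $\|z\|_g^2=\sum|g_i|z_i^2$, the operator $U^\top fUg$ has norm at most $\delta_0$. For $\delta_0\le1/2$ the solution is therefore unique, and

$$\|z-\chi\|_g\le2\delta_0\|\chi\|_g.$$

The same argument with $\phi_\alpha=0$ shows that, whenever $\delta_0<1$, the number $1/E$ is not an eigenvalue of the submatrix $Y^{(\alpha)}$ obtained by deleting $\alpha$.

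The squared norm of $b$, divided by $E$, has three parts:

- The level $\alpha$ contributes $1+\chi^\top gz=1+o(1)$.
- The rest of task 1 contributes $\sum f_\beta(1+f_\beta)(Ugz)_\beta^2\le(1+\|f\|_\infty)\,\delta_0\|z\|_g^2=o(1)$.
- The other tasks contribute $\sum g_i(1+g_i)z_i^2$. The square root of this differs from $\sqrt W$ by at most $(1+\|g\|_\infty)^{1/2}\|z-\chi\|_g\lesssim d^{-\epsilon}t\sqrt{\log J}$.

The weight $\omega$ of task 1 in this eigenvector therefore satisfies

$$\sqrt{1/\omega-1}=\sqrt W+o(t). \tag{C7}$$

### 5. Spectral averaging

At fixed $\Xi$, changing $s_\alpha$ rescales one row and one column of $K$. First-order perturbation theory then gives the exact identity

$$\frac{\partial\log E_j}{\partial\log\varepsilon_\alpha}=b_j(\alpha)^2.$$

We use it to change variables from $\log\varepsilon_\alpha$ to $\log E_j$ in $\mathsf Q$. The conditional density of $\log\varepsilon_\alpha$ is proportional to $s_\alpha|F_\alpha(s_\alpha)|$. So, wherever $\delta_0<1$ and $\varepsilon(E)>0$,

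$$\frac{d\mathsf Q}{d\mathsf P}=\frac{s'|F_\alpha(s')|}{s\,|F_\alpha(s)|},\qquad s'=s\sqrt{1+\chi^\top gz}.$$

By Eq. (C4), $s'/s=1+o(1)$ and $|s'-s|\lesssim tJ\log J/d^2\to0$. Part (b) of the Lemma shows that the density ratio is $1+o(1)$.

Since $\Lambda$ is arbitrary, the positive part of $\mathsf P-\mathsf Q$ has vanishing mass. By Eq. (C1), so does the negative part. Hence

$$\|\mathsf P-\mathsf Q\|_{\rm TV}\to0. \tag{C8}$$

### 6. Lower bound on $W$

Fix a small $\delta>0$, and suppose that $\|g\|_\infty\le\delta J$ and $\delta_0<1/16$. For large $d$ we also have $\|f\|_\infty\le\delta J$. Replacing $E$ by any $\tilde E$ with $|\tilde E/E-1|\le1/(2\delta J)$ multiplies each $|f_\beta|$ and $|g_i|$ by at most 4. Thus $\delta_0$ stays below 1, and $1/\tilde E$ is not an eigenvalue of $Y^{(\alpha)}$.

Under $\mathsf Q$, interlacing then shows that $E$ is the only eigenvalue of $K$ in this interval. The range $[ch,Ch]$ contains at most $C\delta J$ eigenvalues that are isolated in this sense. By exchangeability and $\sum_\alpha b_j(\alpha)^2=1$, the event has $\mathsf Q$-mass at most $C\delta$. By Eq. (C8), its $\mathsf P$-mass is at most $C\delta+o(1)$.

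Outside this event, and the negligible event $\delta_0\ge1/16$, some $i$ has $|g_i|>\delta J$ and hence $|\nu-\nu_i|\le C/\delta$. By Eq. (C3) and the density bound on $\nu$, the mass on which this happens for an index with $|\chi_i|\le\delta^4/d$ is at most $C\delta$. Therefore

$$W\ge\delta^{10}t^2/2\quad\text{outside }\mathsf P\text{-mass }C\delta+o(1). \tag{C9}$$

### 7. Conclusion

Equations (C4) and (C7)–(C9), together with exchangeability, give

$$\lim_{D\to\infty}\limsup_{d\to\infty}\ \frac1J\,\mathbb E\sum_{j,p}\varphi(E_j)\,\omega_{jp}\,\mathbf 1\Big\{\frac{1/\omega_{jp}-1}{t^2}\notin[1/D,D]\Big\}=0.$$

It remains to remove $\varphi$. By Eq. (A3) and binomial concentration, with probability tending to one the $k$ tasks together have at least $J$ levels below $Ct$, for a large constant $C$. Since $K\preceq C\bigoplus_pX_p^\top X_p$, this gives $E_J\le Ch$. Thus $\varphi(E_j)\ge c$ for all $j\le J$, and Eq. (4.1) follows. ∎

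## Appendix D: Derivation of the delocalization bound

Write $x\prec y$ if, for all $\delta,D>0$, the event $x>d^\delta y$ has probability $O(d^{-D})$. By hypercontractivity [26], a polynomial $Q$ of bounded degree in Gaussian variables satisfies $|Q|\prec\mathbb E|Q|$. Such bounds hold simultaneously for all tasks and samples. We may assume $\epsilon<1/2$.

The matrix $K$ is almost surely invertible, because $\det K$ is a nonzero polynomial. To see this, deal the samples cyclically into $d$ groups and give group $i$ the $i$th coordinate vector as its query. Each group has at most $d$ samples, and their vectors $v^\mu$ are almost surely linearly independent under either hypothesis.

Let $A_p$ consist of the columns of task $p$, and define

$$B_p=h\,(AA^\top-A_pA_p^\top+h)^{-1},\qquad \rho_p=d^{-2}\,\mathrm{Tr}\,B_p.$$

Then $0\preceq B_p\preceq I$, and $B_p$ is independent of all the data of task $p$. Since $m$ and $d^2-n$ are $O(d)$, we have $\rho_p=N(h)/d^2+O(1/d)$. The Schur complement formula gives

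$$h\,[(K+h)^{-1}]_{pp}=(I+A_p^\top B_pA_p/h)^{-1}. \tag{D1}$$

### 1. Number of soft modes

By isotropy, $\mathbb E\,a^\mu a^{\mu\top}\preceq Cd^{-2}I$, so $a^{\mu\top}B_pa^\mu\prec\rho_p$ for $\mu\in p$. A diagonal entry of the inverse of a positive matrix is at least the reciprocal of the corresponding diagonal entry. Taking traces in Eq. (D1) therefore gives

$$\frac h{h+\bar\rho}\prec\bar\rho,\qquad \bar\rho=\frac{N(h)}{d^2}+\frac Cd.$$

It follows that

$$\sqrt h\prec N(h)/d^2\quad\text{and}\quad\sqrt h\prec\rho_p\qquad\text{for }d^{-2+\epsilon}\le h\le1. \tag{D2}$$

Taking $h=d^{-2+\epsilon}$ and using $N(h)\le d+nh/E_d$, we find $E_d\prec d^{-1+\epsilon/2}$.

From now on set $h=d^{-1+\epsilon}$. Then $E_d\le h$ with probability tending to one, and $d^\epsilon\prec d\rho_p^2$. It suffices to show that, except with probability $O(d^{-D})$ for every $D$,

$$A_p^\top B_pA_p\succeq c\,\rho_pI. \tag{D3}$$

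Indeed, Eqs. (D1) and (D2) then give, for $j\le d$,

$$\omega_{jp}\le\frac{h+E_j}{c\,\rho_p}\prec\sqrt h=d^{-1/2+\epsilon/2}.$$

### 2. Infinite context length and $\kappa>1$

Here $A_p^\top B_pA_p=X_p^\top MX_p$, with $M=(I\otimes v_p)^\top B_p(I\otimes v_p)$. The mean $\bar M$ of $M$ over $v_p$ is $1/d$ times a partial trace of $B_p$. Also

$$\mathbb E_{v_p}\|M-\bar M\|_F^2\le2\|B_p\|_F^2/d^2\le2,$$

so $\|M-\bar M\|_F\prec1$.

Given the pool, the mean of $\bar M$ is a multiple of $I$, by invariance under a common rotation of the queries. Removing one sample changes $B_p$ by a rank-one matrix of norm at most 1. It therefore changes $\bar M$ by at most $1/d$ in Frobenius norm. There are at most $d^2$ samples, so the Efron–Stein and McDiarmid inequalities show that $\bar M$ is within distance $\prec1$ of a multiple of $I$.

The multiple of $I$ nearest to $\bar M$ is $\rho_pI$. Hence $\|M-\rho_pI\|_F\prec1$, and the number of eigenvalues of $M$ below $\rho_p/2$ is $\prec\rho_p^{-2}\prec d^{1-\epsilon}$.

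Thus $M\succeq(\rho_p/2)\Pi$ for a projector $\Pi$ of rank $d-o(d)$ that is independent of $X_p$. The Gaussian matrix $X_p$ has $m$ columns, with $m/d\to1/\kappa<1$. So $X_p^\top\Pi X_p\succeq cI$ with probability $1-O(e^{-cd})$, which proves Eq. (D3).

### 3. Finite context length

Let $\Pi$ project onto $B_p^{1/2}(\mathbb R^d\otimes w_p)$, and put $\tilde B=B_p^{1/2}(I-\Pi)B_p^{1/2}$. Then $0\preceq\tilde B\preceq B_p$, the matrix $\tilde B$ annihilates $\mathbb R^d\otimes w_p$, and $\mathrm{Tr}\,\tilde B\ge d^2\rho_p-d$.

The labels do not depend on the components of the inputs orthogonal to $w_p$. So, up to a multiple of $w_p$, we may write $v^\mu=r_\mu z^\mu$. Here the $z^\mu\sim\mathcal N(0,I/d)$ are independent of each other and of $\tilde B$, and

$$r_\mu^2=\frac d{\ell^2}\sum_i(y_i^\mu)^2\ge\gamma/2$$

except with exponentially small probability. Hence

$$A_p^\top B_pA_p\succeq\mathrm{diag}(r)\,Q\,\mathrm{diag}(r),\qquad Q_{\mu\mu'}=(x^\mu\otimes z^\mu)^\top\tilde B\,(x^{\mu'}\otimes z^{\mu'}).$$

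Condition on $\tilde B$. Each diagonal entry of $Q$ has mean at least $\rho_p-1/d$, and variance at most $C/d$ by the Gaussian Poincaré inequality. Since $d^\epsilon\prec d\rho_p^2$, hypercontractivity shows that all diagonal entries exceed $\rho_p/2$.

Let $Q^{\circ}$ be the off-diagonal part. In $\mathbb E\,\mathrm{Tr}(Q^{\circ})^4$, each term with four distinct indices equals $d^{-8}\,\mathrm{Tr}\,\tilde B^4$. There are at most $2m^3$ other terms. By Hölder's inequality and hypercontractivity, each is at most $C(d^{-4}\,\mathrm{Tr}\,\tilde B^2)^2$. Therefore

$$\|Q^{\circ}\|^4\le\mathrm{Tr}(Q^{\circ})^4\prec d^{-2}+\rho_p^2/d\prec d^{-\epsilon}\rho_p^4.$$

It follows that $Q\succeq(\rho_p/4)I$. This proves Eq. (D3) and Theorem 4. ∎
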